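# Approximation thresholds for nonlinear objectives of fixed rank under increasing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Fernandes and Wakabayashi studied problems whose feasible sets are closed under taking supersets. They showed that an α-approximation for nonnegative linear costs gives an α-approximation for a ratio of two nonnegative linear functions. We determine what such an algorithm gives, for constant α, when the objective is any function Φ of a fixed number of positive linear criteria that satisfies a mild continuity condition. This includes all quotients of polynomials with nonnegative coefficients, with or without covering constraints on the criteria. We define a number $\rho_\Phi(\alpha)$ and obtain a $(\rho_\Phi(\alpha)+\varepsilon)$-approximation for every such problem, provided that values of Φ can be compared efficiently. We also construct one such problem, depending only on α, for which every factor below $\rho_\Phi(\alpha)$ is NP-hard. If Φ is semialgebraic over the rationals, the threshold is a computable algebraic number. As applications, we prove a converse to the known results on ratios, and we show that one added covering constraint turns α into exactly $4\alpha^2/(4\alpha-1)$ in the worst case.

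**Keywords** Approximation algorithms · Rational objective · Covering · Hardness of approximation

**Mathematics Subject Classification** 68W25 · 90C27 · 90C32

## 1 Introduction

We study how much of an approximation guarantee for linear costs survives when the objective becomes nonlinear. A network is seldom judged by a single number. It has several costs and several benefits, each additive over its links. A designer may combine them into a ratio, a sum or product of ratios, or a cost subject to quotas on the benefits. Most approximation algorithms, however, handle one linear cost.

Megiddo [15] showed how to optimize a ratio of linear functions with an exact algorithm for linear objectives. Hashizume et al. [10] extended this to approximation algorithms that accept negative weights. Correa, Fernandes and Wakabayashi [3] removed the need for negative weights for *increasing* problems, in which supersets of feasible sets are feasible. Set cover, feedback set problems and survivable network design are examples. They also observed that one extra covering constraint can make a problem harder to approximate, and they asked whether their approach extends to sums of ratios.

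Other objectives have been treated under various restrictions. Papadimitriou and Yannakakis [19] and Mittal and Schulz [17] obtain approximation schemes for broad classes, including sums of ratios, when the exact-value version of the problem is solvable in pseudopolynomial time. Goyal and Ravi [6] treat a class of quasi-concave functions, and Nikolova [18] treats mean-risk objectives with approximate oracles. Bazgan et al. [1] analyze weighted sums when all criteria are costs. On the negative side, Lee, Onn and Weismantel [13] prove an oracle lower bound for a particular function of two criteria, and Mestre [16] proves one for Lagrangian relaxation applied to partial cover.

In this paper we settle the question for increasing problems and all *regular* objectives at once. These are functions Φ of a fixed number of positive linear criteria that satisfy the continuity condition of Sect. 2.1. No monotonicity or convexity is required. For each constant α we identify a threshold $\rho_\Phi(\alpha)$. One algorithm comes within ε of it for every efficiently comparable Φ, and no guarantee valid for all increasing problems can be below it unless P = NP. The statement has the shape of Raghavendra's theorem [20] on constraint satisfaction, in which an integrality gap is both attained and hard to beat. Our gap is the value of a finite-dimensional problem, so it can be computed exactly for every quotient of polynomials with nonnegative rational coefficients. In particular, this gives the optimal answer to the question of [3] for any fixed number of ratios, for minimization and for maximization.

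The threshold also explains the special role of the single ratio. Take a quotient of polynomials with nonnegative coefficients that, at some point, increases in one criterion and decreases in another. Suppose exact linear optimization always suffices to minimize it and to maximize it within $1+\varepsilon$. We prove that, unless P = NP, it must then be a function of one ratio of affine functions.

### 1.1 Organization of the paper

Section 2 defines the threshold and states the main result. The algorithm is given in Sect. 3 and the matching hardness in Sect. 4. In Sect. 5 we derive the finite formula and its consequences. Section 6 discusses the limits of the results.

## 2 Preliminaries

### 2.1 The setting

An instance of an *increasing problem* specifies a finite set $U$ and a polynomially computable function $f:2^U\to\{0,1\}$, with $f(U)=1$ and $f(S)\le f(S')$ whenever $S\subseteq S'$. The sets with $f(S)=1$ are *feasible*. Fix a rational $\alpha\ge1$. The problem is *α-approximable* if a deterministic polynomial-time algorithm MINWEIGHT$_\alpha(U,w,f)$ returns, for any nonnegative rational weights $w$, a feasible set whose weight is at most α times the minimum.

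Fix also an integer $d$. The criteria are given in the input as vectors $c_0\in\mathbb Q^d_{\ge0}$ and $c_e\in\mathbb Q^d_{\ge0}$ for $e\in U$. The *profile* of $x\in[0,1]^U$ is
$$c(x)=c_0+\sum_{e\in U}x_ec_e .$$
We write $c(S)$ for $c(\chi^S)$, where $\chi^S$ is the characteristic vector of $S$. Inequalities and maxima of vectors are taken coordinatewise.

A function $\Phi:\mathbb R^d_{>0}\to(0,\infty]$, not identically ∞, is *regular* if it is lower semicontinuous and for every $\varepsilon>0$ there is a $\delta>0$ such that
$$p\le p'\le(1+\delta)p\quad\Longrightarrow\quad\Phi(p')\le(1+\varepsilon)\Phi(p).\tag{1}$$
We consider the following problem.

MIN$_\Phi(U,c,f)$: Find a feasible set $S$ that minimizes $\Phi(c(S))$.

A profile with a zero entry is given the value ∞. Thus we optimize over the feasible sets on which all criteria are positive, much as [3] requires of the denominator.

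Every quotient of nonzero polynomials with nonnegative coefficients is regular. So is its reciprocal, which covers maximization. Since (1) is one-sided, these functions remain regular if we set them to ∞ outside $\{p:p\ge b\}$. Hence covering constraints on the criteria are allowed, and they will be satisfied exactly.

### 2.2 A first approach

One could guess the optimal profile, find a cheap feasible set, separately find a cheap set that collects the guessed benefits, and return the union. This pays for the optimum twice, and the result of [3] shows that it is wasteful already for a single ratio.

To do better, we ask what MINWEIGHT$_\alpha$ can reveal. As in the work of Carr and Vempala [2], it yields a fractional point $x$ that resembles the optimum, together with feasible sets whose average is at most $\alpha x$. We may enlarge any of these sets. The next definition measures the worst case of this situation.

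An *α-configuration* $G$ consists of:

- a finite set $T$, with vectors $c_0\in\mathbb R^d_{>0}$ and $c_t\in\mathbb R^d_{\ge0}$ for $t\in T$;
- a point $x\in[0,1]^T$;
- a family $\mathcal Y$ of subsets of $T$ such that some convex combination of the vectors $\chi^Y$, $Y\in\mathcal Y$, is at most $\alpha x$.

A *completion* is a point $z\in[0,1]^T$ with $z\ge\chi^Y$ for some $Y\in\mathcal Y$. Let $\operatorname{val}(G)$ be the minimum of $\Phi(c(z))$ over all completions. It is attained, by compactness and lower semicontinuity. The *threshold* is
$$\rho_\Phi(\alpha)=\sup_G\frac{\operatorname{val}(G)}{\Phi(c(x))},$$
where $G$ ranges over the α-configurations with $\Phi(c(x))<\infty$.

Taking $T=\emptyset$ shows that $\rho_\Phi(\alpha)\ge1$. The union argument shows that it is finite. Indeed, by averaging, some $Y\in\mathcal Y$ has $\sum_i c(Y)_i/c(x)_i\le d\alpha$. The completion $\max(\chi^Y,x)$ then has a profile between $c(x)$ and $(d\alpha+1)c(x)$, and we apply (1) a bounded number of times.

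### 2.3 Main result

**Theorem 1** *Let $\alpha\ge1$ be rational.*

*(a) Let Φ be regular, and suppose that its values at rational points can be compared in polynomial time. For every α-approximable increasing problem and every fixed $\varepsilon>0$, MIN$_\Phi$ has a deterministic polynomial-time $(\rho_\Phi(\alpha)+\varepsilon)$-approximation.*

*(b) There is an α-approximable increasing problem $\Pi_\alpha$ such that, for every regular Φ and every constant $r$ with $1\le r<\rho_\Phi(\alpha)$, it is NP-hard to approximate MIN$_\Phi$ on $\Pi_\alpha$ within $r$.*

## 3 Approximating regular objectives

### 3.1 The algorithm

The algorithm has a rational accuracy parameter $\eta\in(0,1]$. It builds a list of feasible sets without looking at Φ. While building the list, we multiply the criteria by a common denominator so that they are integers. The relations between profiles that we derive are unaffected by this scaling.

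We first guess the large elements of a solution, as is usual for knapsack problems [5], and a small box around its profile. A *cell* is any outcome of the following choices.

1. Choose $P\in\{0,1,2,4,8,\dots\}^d$ with $P\le2c(U)$. Let $R=\{e\in U:c_e\le\eta^2P\}$.
2. Choose $K\subseteq U\setminus R$ with $|K|\le d/\eta^2$ and $c(K)\le P$. Let $X=\{x:\chi^K\le x\le\chi^{K\cup R}\}$.
3. For each $i$, compute a point $u^i$ maximizing $c(x)_i$ over $\{x\in X:c(x)\le P\}$. Let $M_i=\lfloor c(u^i)_i\rfloor$ and $u=\max(u^1,\dots,u^d)$.
4. For each $i$, choose $r_i\in\{0,1,1+\eta,(1+\eta)^2,\dots\}$ with $r_i\le P_i$. Let $B=\prod_i\,[M_i-(1+\eta)r_i,\ M_i-r_i]$.

For $x\in X$, let $x^+=x+\eta\max(u-x,0)$, which also lies in $X$. The boxes become thinner as they approach the largest attainable value of a criterion. This allows the step from $x$ to $x^+$ to repair the error of the guess completely.

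For $z\in X$, the routine ROUND$(z)$ finds a vertex of the polytope
$$\{z'\in[0,1]^U:\ c(z')=c(z),\ z'_e=z_e\text{ whenever }z_e\in\{0,1\}\}$$
and returns its support.

The linear algorithm is called only through the next routine. It is the truncation of [3], with a vector $\mu\in\mathbb Q^d$ in place of a scalar parameter.

AUXILIAR$_\alpha(K,R,\mu)$

1. $L\leftarrow\{e\in R:\mu\cdot c_e\le0\}$
2. $w_e\leftarrow0$ for $e\in K$, and $w_e\leftarrow\max\{0,\mu\cdot c_e\}$ for $e\in R$
3. $w_e\leftarrow1+\alpha w(R)$ for $e\notin K\cup R$
4. $Y\leftarrow K\cup L\cup{}$MINWEIGHT$_\alpha(U,w,f)$
5. $x\leftarrow\chi^{K\cup L}+\frac1\alpha\chi^{Y\setminus(K\cup L)}$
6. **return** $(Y,x)$

To choose μ we use a standard property of the ellipsoid method [7, Chap. 6]. Suppose that every query point is answered with a violated inequality of encoding length at most Λ. Then the method stops in time polynomial in Λ and the dimension, and the reported inequalities have no common solution.

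Given a cell, the routine SEARCH runs this method in $\mathbb R^d$. At a query point μ, it obtains $(Y,x)$ from AUXILIAR$_\alpha(K,R,\mu)$ and takes a vertex $b$ of $B$ maximizing $\mu\cdot b$. If $\mu\cdot(c(x)-b)\le0$, it reports the inequality
$$\nu\cdot(c(x)-b)\ge1\tag{2}$$
in the variable ν. Otherwise it aborts. Whether or not it aborts, SEARCH returns all the sets $Y$ that it has seen.

LIST$_\alpha(U,c,f,\eta)$

1. $\mathcal L\leftarrow\{U\}$
2. $\mathcal S\leftarrow$ the union of the outputs of SEARCH over all cells
3. **for** each $Y\in\mathcal S$ and each cell **do**
4. &emsp;**if** some $x\in X$ satisfies $x\ge\chi^Y$ and $c(x)\in B$
5. &emsp;&emsp;**then** find such an $x$ and add ROUND$(x^+)$ to $\mathcal L$
6. **return** $\mathcal L$

### 3.2 Analysis of the running time

**Theorem 2** *For fixed $d$ and η, LIST$_\alpha$ runs in polynomial time and returns only feasible sets.*

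*Proof* If the input has length Λ, there are at most $(|U|+1)^{d/\eta^2}(\Lambda/\eta)^{O(d)}$ cells. Each is computed by $d$ linear programs. The entries of $x$ in (2) lie in $\{0,1/\alpha,1\}$, so the length of (2) is polynomially bounded independently of μ. Hence SEARCH takes polynomial time. Lines 4 and 5 solve linear programs. Finally, each set added in line 5 contains the feasible set $Y$. □

### 3.3 Analysis of the approximation ratio

**Lemma 1** *Every $S\subseteq U$ has a cell with the following properties.*

*(i) $\chi^S\in X$ and $c(S)\in B$.*

*(ii) If $x\in X$ and $c(x)\in B$, then $c(S)\le c(x^+)\le(1+4d\eta)c(S)$.*

*(iii) If $z\in X$, then $c(z)\le c(\mathrm{ROUND}(z))\le c(z)+2d\eta^2c(S)$.*

We say that such a cell *fits* $S$.

*Proof* Let $p=c(S)$. Choose $P$ with $p\le P\le2p$, and let $K=S\setminus R$. Each element of $K$ exceeds $\eta^2P_i$ in some coordinate $i$, and at most $1/\eta^2$ elements of $S$ do so for a given $i$. Thus $K$ is a valid choice.

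Since $\chi^S$ is a candidate in step 3, the number $M_i-p_i$ is an integer in $[0,P_i]$. We can therefore choose $r_i$ with $r_i\le M_i-p_i\le(1+\eta)r_i$. This gives (i).

For $x$ as in (ii), we have $|c(x)_i-p_i|\le\eta r_i$. From $\max(u-x,0)\ge u^i-x$ we get
$$c(x^+)_i\ \ge\ c(x)_i+\eta\,(M_i-c(x)_i)\ \ge\ c(x)_i+\eta r_i\ \ge\ p_i .$$
From $\max(u-x,0)\le\sum_ju^j$ we get $c(x^+)\le c(x)+d\eta P\le p+(d+1)\eta P$. This gives (ii).

The vertex found by ROUND has at most $d$ fractional coordinates. They all belong to $R$, where $c_e\le2\eta^2p$. This gives (iii). □

**Lemma 2** *If a cell fits a feasible set $S^*$, then there is an $\bar x\in X$ with $c(\bar x)\in B$ such that $\alpha\bar x$ dominates a convex combination of the characteristic vectors of the sets returned by SEARCH. All these sets are contained in $K\cup R$.*

*Proof* Consider a call to AUXILIAR$_\alpha$. Clearly $\chi^Y\le\alpha x$. Also $w(Y)\le\alpha w(S^*)\le\alpha w(R)$, so $Y\subseteq K\cup R$ and $x\in X$. Moreover,
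$$\mu\cdot c(x)=\mu\cdot c(K\cup L)+\frac{w(Y)}\alpha\ \le\ \mu\cdot c(K\cup L)+w(S^*)\ \le\ \mu\cdot c(S^*).$$
The last step holds because $\mu\cdot c_e\le0$ on $L\setminus S^*$. As $c(S^*)\in B$, the routine SEARCH never aborts.

It thus produces triples $(Y_j,x^j,b^j)$ whose inequalities (2) have no common solution. By Farkas' lemma, there is a probability vector λ with $\sum_j\lambda_j(c(x^j)-b^j)=0$. Take $\bar x=\sum_j\lambda_jx^j$. □

**Theorem 3** *Let Φ be regular, let ε and δ be as in (1), and suppose that $(1+6d\eta)^2\le1+\delta$. For every feasible $S^*$, the output of LIST$_\alpha$ contains a set $S$ with*
$$\Phi(c(S))\le(1+\varepsilon)^2\rho_\Phi(\alpha)\,\Phi(c(S^*)).$$

*Proof* Let $p=c(S^*)$. We may assume that $\Phi(p)<\infty$, so $p>0$. Take a cell that fits $S^*$, let $\bar x$ and the sets $Y_j$ be given by Lemma 2, and put $y=\bar x^+$. Then $y\ge\bar x$ and $p\le c(y)\le(1+4d\eta)p$.

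The best completion might have a profile so small that the elements of $R$ are too coarse to round it. To prevent this, we commit to $\eta y$ in advance. Define a configuration on $T=R$ by
$$c'_0=c(K)+\eta\sum_{e\in R}y_ec_e,\qquad c'_e=(1-\eta y_e)c_e,$$
with the point $y|_R$ and the sets $Y_j\cap R$. Since $c'_0\ge\eta c(y)\ge\eta p>0$, this is an α-configuration. The coefficient of $c_e$ in $c'(y|_R)$ is $y_e+\eta y_e(1-y_e)$ for $e\in R$, so
$$p\le c'(y|_R)\le(1+\eta)c(y)\le(1+\delta)p .$$
By (1) and the definition of the threshold, some $Y_j\cap R$ has a completion $z'$ with
$$\Phi(c'(z'))\le(1+\varepsilon)\rho_\Phi(\alpha)\,\Phi(p).\tag{3}$$

Define $z\in X$ by $z_e=\eta y_e+(1-\eta y_e)z'_e$ for $e\in R$. Then $z\ge\chi^{Y_j}$ and $c(z)=c'(z')\ge\eta p$. The set $Z=\mathrm{ROUND}(z)$ contains $Y_j$, and Lemma 1(iii) gives
$$c(z)\le c(Z)\le(1+2d\eta)c(z).$$

Now consider the iteration of line 3 with $Y_j$ and a cell that fits $Z$. The point $\chi^Z$ passes the test in line 4. By Lemma 1(ii) and (iii), the set $S$ added in line 5 satisfies $c(Z)\le c(S)\le(1+6d\eta)c(Z)$. Hence $c(z)\le c(S)\le(1+\delta)c(z)$, and the claim follows from (1) and (3). □

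Returning the best set in the list proves Theorem 1(a).

## 4 Hardness below the threshold

We replace each element of a configuration by a large block. The sets of $\mathcal Y$ give feasible sets that are easy to find. A further feasible set, which takes roughly an $x_t$ fraction of each block $t$, exists only if a given formula is satisfiable. Hiding a solution in this way follows oracle lower bounds such as [13]. The use of list-decodable codes to turn such bounds into computational hardness is due to Dobzinski and Vondrák [4].

We need the following theorem of Guruswami and Sudan [8]. Given $m$ distinct points of $\mathbb F_q^2$ and an integer $N\ge1$, one can list all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{Nm}$ of the points, in deterministic time polynomial in $m$, $N$ and $q$.

### 4.1 The problem

An instance of $\Pi_\alpha$ consists of:

- a CNF formula φ with $N\ge1$ variables;
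- an integer $D\ge2$ and a prime $q>16ND^8$, written in unary;
- a finite set $T$ and integers $k_t$ with $\xi_t:=k_t/q\in[1/D,1]$ for $t\in T$;
- a family $\mathcal Y$ of subsets of $T$ such that some convex combination of their characteristic vectors is at most $\alpha\xi$.

The ground set is the union of the blocks $U_t=\{t\}\times\mathbb F_q^3$, each of size $n=q^3$. Let $h=\lceil n/D\rceil$. A set is *plain* if, for some $Y\in\mathcal Y$, it misses at most $h$ elements of $U_t$ for every $t\in Y$.

We identify an assignment $\pi\in\{0,1\}^N$ with the polynomial $\pi(a)=\sum_{i=1}^N\pi_ia^i$ over $\mathbb F_q$. Let $I_t=\{0,\dots,k_t-1\}\subseteq\mathbb F_q$ and
$$H_\pi=\{(t,a,s,v):\ s\,\pi(a)+v\in I_t\}.$$
Note that $|H_\pi\cap U_t|=\xi_tn$. A set is feasible if it is plain or contains $H_\pi$ for some π that satisfies φ.

**Lemma 3** *$\Pi_\alpha$ is an α-approximable increasing problem.*

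*Proof* Given $w\ge0$, let $\omega_t$ be the sum of the $n-h$ smallest weights in $U_t$. A lightest plain set is found by sorting, and its weight is
$$\min_{Y\in\mathcal Y}\sum_{t\in Y}\omega_t\ \le\ \alpha\sum_{t\in T}\xi_t\omega_t.\tag{4}$$
Call π *light at $t$* if $w(H_\pi\cap U_t)<\xi_t\omega_t$. If π is light at no $t$, then (4) is at most $\alpha w(H_\pi)$. It therefore suffices to list the light assignments. We then return the lightest among the best plain set and the sets $H_\pi$ for listed π that satisfy φ.

Fix $t$. We may assume that $\omega_t>0$, since otherwise nothing is light at $t$. Let $\tau>0$ be the $(n-h)$th smallest weight in $U_t$, and put $g=\min(1,w/\tau)$ on $U_t$. Then $g(U_t)=\omega_t/\tau+h$. If π is light at $t$, then $g(H_\pi\cap U_t)<\xi_t\omega_t/\tau$. With $\beta=1/D^2$, it follows that
$$\xi_t\,g(U_t)-g(H_\pi\cap U_t)>\xi_th\ge\beta n.\tag{5}$$

We now decode as is usual for concatenated codes [9]. For $a,\sigma\in\mathbb F_q$, define
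$$\psi_\sigma(s,v)=\xi_t-\mathbf 1[s\sigma+v\in I_t],\qquad\kappa(a,\sigma)=\frac1{q^2}\sum_{s,v}g(t,a,s,v)\,\psi_\sigma(s,v).$$
For $\sigma\ne\sigma'$, the map $(s,v)\mapsto(s\sigma+v,s\sigma'+v)$ is a bijection. Hence, under the uniform measure on $\mathbb F_q^2$, the mean-zero functions $\psi_\sigma$ are orthogonal. They have norm at most 1, so Bessel's inequality gives $\sum_\sigma\kappa(a,\sigma)^2\le1$ for each $a$. Consequently the set $\mathcal P=\{(a,\sigma):\kappa(a,\sigma)\ge\beta/2\}$ has at most $4q/\beta^2$ points.

By (5), the average of $\kappa(a,\pi(a))$ over $a$ exceeds β. As $\kappa\le1$, the graph of π contains more than $\beta q/2$ points of $\mathcal P$. Since $q>16N/\beta^4$, we have $\beta q/2>\sqrt{N|\mathcal P|}$. Thus the Guruswami–Sudan algorithm lists every assignment that is light at $t$.

The feasible sets include $U$ and are closed under taking supersets. To test whether $S$ is feasible, run the algorithm above with $w=\chi^{U\setminus S}$ and check whether its output has weight zero. □

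### 4.2 The reduction

*Proof of Theorem 1(b)* Fix an α-configuration $G$ and a real θ with
$$r\,\Phi(c(x))<\theta<\operatorname{val}(G).$$
The profiles of the completions form a compact subset of the open set $\{p>0:\Phi(p)>\theta\}$. Hence $\Phi>\theta$ at all points within some fixed positive distance of them.

Let $D$ be a large constant. For $t\in T\cup\{0\}$, fix a rational vector $\tilde c_t\ge c_t$ that exceeds $c_t$ by at most $1/D$ in each coordinate. For $t\in T$, let $\tilde x_t$ be the least positive multiple of $1/D$ that is at least $x_t$.

Given φ, find a prime $q$ between $16ND^8$ and $32ND^8$, and set $k_t=\lceil q\tilde x_t\rceil$. Then $x_t\le\xi_t\le x_t+2/D$. Together with $T$ and $\mathcal Y$ from $G$, this is an instance of $\Pi_\alpha$. Take $\tilde c_0$ as the constant term, and give each element of $U_t$ the vector $\tilde c_t/n$.

In what follows, the implied constants depend only on $G$. The profile of every $H_\pi$ is at least $c(x)$ and within $O(1/D)$ of it. Since $c(x)>0$, condition (1) shows that its objective value is at most $\theta/r$ when $D$ is large enough.

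A plain set contains at least a $1-2/D$ fraction of each block indexed by some $Y\in\mathcal Y$. Its profile is thus within $O(1/D)$ of the profile of a completion, and its value exceeds θ when $D$ is large enough.

If φ is satisfiable, an $r$-approximation must therefore return a set that is not plain. If φ is unsatisfiable, every feasible set is plain. Testing whether the output is plain decides satisfiability. □

## 5 Computing the threshold

### 5.1 A finite formula

We first make the domination in a configuration tight, by a device also used by Lavi and Swamy [12].

**Lemma 4** *Given an α-configuration, let $T'=\{t:\alpha x_t<1\}$, and let $\bar c(z)=\sum_{t\in T'}z_tc_t$ for $z\in[0,1]^{T'}$. There are vectors $0<p\le p'\le\alpha p$ and a random set $\mathbf Y\subseteq T'$ such that*

*(i) $c(x)=p+\frac1\alpha\mathbb E\,\bar c(\mathbf Y)$;*

*(ii) $p'+\bar c(z)$ is the profile of a completion whenever $z\ge\chi^Y$ for some $Y$ in the support of $\mathbf Y$.*

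*Proof* Let $p=c_0+\sum_{t\notin T'}x_tc_t$ and $p'=c_0+\sum_{t\notin T'}c_t$. Draw a member of $\mathcal Y$ according to the given convex combination, and intersect it with $T'$. Each $t\in T'$ is present with probability at most $\alpha x_t$. If it is absent, add it with the probability that makes the total exactly $\alpha x_t$. Both claims follow. □

Let $J=\{0,\dots,d\}$, and let $\mathcal A$ be the family of nonempty subsets of $J$. For $j\in J$, let $Z_j$ be the set of all $z\in[0,1]^{\mathcal A}$ with $z_A=1$ whenever $j\in A$.

**Theorem 4** *For every regular Φ,*
$$\rho_\Phi(\alpha)=\sup\ \frac{\min_{j\in J}\ \min_{z\in Z_j}\ \Phi\big(p'+\sum_{A\in\mathcal A}z_Av_A\big)}{\Phi\big(p+\frac1\alpha\sum_{A\in\mathcal A}\lambda(A)\,v_A\big)}.\tag{6}$$
*The supremum is over vectors $0<p\le p'\le\alpha p$, vectors $v_A\in\mathbb R^d_{\ge0}$ and probability vectors λ on $J$ for which the denominator is finite.*

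*Suppose further that the graph of Φ, where Φ is finite, is given by a Boolean combination of polynomial inequalities with rational coefficients. Then $\rho_\Phi$ is a semialgebraic function of α. For rational α, its value is an algebraic number that can be computed from this description.*

*Proof* Given a configuration, apply Lemma 4. By Carathéodory's theorem, $\mathbb E\,\bar c(\mathbf Y)=\sum_{j\in J}\lambda_j\bar c(Y_j)$ for some probability vector λ and sets $Y_j$ in the support. Let $v_A$ be the sum of $c_t$ over the $t$ with $\{j:t\in Y_j\}=A$. The denominator in (6) is then $\Phi(c(x))$, and the numerator is at least $\operatorname{val}(G)$. So $\rho_\Phi(\alpha)$ is at most the right side.

Conversely, take data as in (6) and $\theta\in(0,1)$. Define a configuration on $T=\mathcal A\cup\{1,\dots,d\}$ by
$$c_0=\theta p',\qquad c_A=v_A,\quad x_A=\frac{\lambda(A)}\alpha,\qquad c_i=(1-\theta)p'_i\,\mathbf e_i,\quad x_i=\frac{p_i}{p'_i},$$
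where $\mathbf e_i$ is the $i$th unit vector, with the sets $Y_j=\{1,\dots,d\}\cup\{A:j\in A\}$. Its value is the numerator in (6). If $s$ is the argument of the denominator, then $c(x)=s+\theta(p'-p)$ lies between $s$ and $(1+\theta\alpha)s$. Letting $\theta\to0$ and using (1) gives the reverse inequality.

By (6), the statement $\rho_\Phi(\alpha)\le r$ is a first-order formula over the reals in α and $r$. The remaining claims follow from effective quantifier elimination [21]. □

### 5.2 Objectives that lose nothing

Recall that Φ is *quasi-concave* if its value on any segment is at least the smaller of its values at the two ends.

**Theorem 5** *Let Φ be regular.*

*(a) If Φ is quasi-concave, then $\rho_\Phi(\alpha)=\sup\{\Phi(p')/\Phi(p):p\le p'\le\alpha p,\ \Phi(p)<\infty\}$. In particular, $\rho_\Phi(1)=1$.*

*(b) Let $\Omega\subseteq\mathbb R^d_{>0}$ be open and convex. Suppose that, on Ω, the function Φ is finite, continuously differentiable, and has a positive partial derivative at each point. If $\rho_\Phi(1)=1$, then Φ is quasi-concave on Ω.*

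*Proof* (a) Setting every $v_A$ to zero in (6) gives one inequality. For the other, quasi-concavity bounds the numerator of (6) by
$$\min_j\Phi\Big(p'+\sum_{A\ni j}v_A\Big)\ \le\ \Phi\Big(p'+\sum_A\lambda(A)v_A\Big).$$
The last argument lies between $s$ and $\alpha s$, where $s$ is the argument of the denominator.

(b) Suppose that some segment $\ell:[0,1]\to\Omega$ has a point where Φ is smaller than at both ends. We first find arbitrarily short segments with this property.

Choose a curve $k$ with $k''(s)=-\nabla\Phi(\ell(s))$, and let $\gamma=\ell+\epsilon k$. The gradient does not vanish in Ω. So, for small $\epsilon>0$, the curve γ stays in Ω, the function $\Phi\circ\gamma$ has its minimum at some $s_0\in(0,1)$, and $\nabla\Phi(\gamma(s))\cdot\gamma''(s)<0$ for all $s$. Put $o=\gamma(s_0)$ and $p^\pm=\gamma(s_0\pm\tau)$. The midpoint of $p^+$ and $p^-$ is $o+\frac{\tau^2}2(\gamma''(s_0)+e_\tau)$, where $e_\tau\to0$ as $\tau\to0$. Hence, for all small $\tau>0$,
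$$\Phi\Big(\frac{p^++p^-}2\Big)<\Phi(o)\le\min\{\Phi(p^+),\Phi(p^-)\}.\tag{7}$$

Next choose $v>0$ with $\nabla\Phi(o)\cdot v>0$. There are an open ball $O\subseteq\Omega$ around $o$ and a neighborhood $V\subseteq\mathbb R^d_{>0}$ of $v$ such that Φ increases within $O$ in every direction of $V$. Fix $\kappa>0$ with $o\pm\kappa v\in O$. Consider
$$T=\{+,-\},\quad c_0=o-\kappa v,\quad c_\pm=p^\pm-c_0,\quad x=(\tfrac12,\tfrac12),\quad\mathcal Y=\{\{+\},\{-\}\}.$$
For small τ we have $c_\pm\in\kappa V$, so this is a 1-configuration, and the points $p^\pm$ and $c_0+c_++c_-$ lie in $O$. The profiles of the completions form the two segments from $p^\pm$ to $c_0+c_++c_-$, and Φ increases along both. By (7), $\operatorname{val}(G)>\Phi(c(x))$, so $\rho_\Phi(1)>1$. □

For example, (a) gives $\rho_\Phi(\alpha)\le\alpha$ whenever Φ is a positive concave function divided by a positive nondecreasing convex function. Up to ε, this contains the theorem of [3] for constant α and positive criteria. Part (b) leads to a converse.

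**Corollary 1** *Let Φ be a quotient of nonzero polynomials with nonnegative coefficients whose gradient has entries of both signs at some point. If $\rho_\Phi(1)=\rho_{1/\Phi}(1)=1$, then Φ is a univariate rational function of one ratio of affine functions.*

*Proof* By Theorem 5(b), both Φ and $1/\Phi$ are quasi-concave on a small ball around the given point. The level sets of Φ in this ball are therefore convex. They are also smooth hypersurfaces, so they are relatively open subsets of hyperplanes.

Write $\Phi=F/Q$, where $F$ and $Q$ are coprime homogeneous polynomials of equal degree in $d+1$ variables. For infinitely many $t$, some linear form $\ell_t$ divides $F-tQ$. By coprimality, no two of these forms are proportional and none divides $Q$.

Fix one such value $t_0$, and let $H$ be the kernel of $\ell_{t_0}$. On $H$ we have $F-tQ=(t_0-t)Q$. So, for $t\ne t_0$, the form $\ell_t|_H$ divides the nonzero polynomial $Q|_H$, which has finitely many linear factors up to scaling. After rescaling, infinitely many of the forms can thus be written as $\ell_t=\ell-s_t\ell_{t_0}$, with a fixed form ℓ and distinct numbers $s_t$.

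Use projective coordinates $(1,s,y_2,\dots,y_d)$ with $s=\ell/\ell_{t_0}$. Each polynomial $Q\,\partial F/\partial y_i-F\,\partial Q/\partial y_i$ vanishes on the infinitely many hyperplanes $s=s_t$, and hence identically. Thus Φ depends only on $s$. □

### 5.3 Adding one covering constraint

We return to the problem discussed in [3, Sect. 2.2]: find a feasible set of minimum cost whose benefit reaches a given quota. An optimum of cost zero is detected by testing the set of all elements of cost zero. Otherwise, after scaling the quota to 1, this is MIN$_\Phi$ with $\Phi(a,b)=a$ for $b\ge1$ and $\Phi(a,b)=\infty$ for $b<1$.

The proof below combines two solutions in the manner of Könemann, Parekh and Segev [11]. They obtain the factor $4\alpha/3$ for partial cover, which Mestre [16] showed to be tight for black-box methods.

**Theorem 6** *For this Φ we have $\rho_\Phi(\alpha)=4\alpha^2/(4\alpha-1)$.*

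*Proof* Let $r=4\alpha^2/(4\alpha-1)$, and note that $r\ge\alpha$. Take a configuration with $\Phi(c(x))<\infty$ and apply Lemma 4. Write $\bar c=(a,b)$ and $\mathbb E\,\bar c(\mathbf Y)=(\alpha a^*,\alpha b^*)$.

In the convex hull of the points $\bar c(Y)$, with $Y$ in the support, minimize the first coordinate subject to the second being $\alpha b^*$. This gives sets $Y_1,Y_2$ with $b(Y_1)\le b(Y_2)$ and a number $\lambda\in[0,1]$ such that
$$(1-\lambda)a(Y_1)+\lambda a(Y_2)\le\alpha a^*,\qquad(1-\lambda)b(Y_1)+\lambda b(Y_2)=\alpha b^*.$$
Let $z=\chi^{Y_1}+\frac\lambda\alpha\chi^{Y_2\setminus Y_1}$. Then $b(Y_2)\ge b^*$ and $b(z)\ge b(Y_1)+\frac\lambda\alpha(b(Y_2)-b(Y_1))\ge b^*$. With $M=\min\{a(z),a(Y_2)\}$, we have
$$\begin{aligned}\alpha a^*&\ge(1-\lambda)\Big(a(Y_1)+\frac\lambda\alpha a(Y_2)\Big)+\lambda\Big(1-\frac{1-\lambda}\alpha\Big)a(Y_2)\\&\ge\Big(1-\frac{\lambda(1-\lambda)}\alpha\Big)M\ \ge\ \Big(1-\frac1{4\alpha}\Big)M .\end{aligned}$$
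So $M\le ra^*$. Some completion therefore has benefit at least $p_2+b^*\ge1$ and cost at most $\alpha p_1+ra^*\le r\,\Phi(c(x))$.

For the lower bound, take $\theta\in(0,1)$, $T=\{1,2\}$, $\mathcal Y=\{\{1\},\{2\}\}$, $x_1=x_2=1/(2\alpha)$, and
$$c_0=(\theta,\theta),\qquad c_1=(2\alpha-1,\,0),\qquad c_2=(2\alpha,\,2\alpha(1-\theta)).$$
Then $c(x)=(\theta+\frac{4\alpha-1}{2\alpha},1)$. A completion that meets the quota has $z_2\ge1/(2\alpha)$, and also $z_1=1$ or $z_2=1$. It thus costs at least $\theta+2\alpha$. Now let $\theta\to0$. □

For $\alpha=1$, the threshold is met by a familiar problem.

**Corollary 2** *Minimum-cost bipartite vertex cover with one covering constraint has a $(4/3+\varepsilon)$-approximation for every $\varepsilon>0$. Assuming the Small Set Expansion Hypothesis, every constant factor below $4/3$ is NP-hard.*

*Proof* The first claim follows from Theorems 1 and 6. For the second, we use a result of Manurangsi [14, Lemma 9]. Under the hypothesis, for every $\delta>0$, it is NP-hard to distinguish bipartite graphs with sides of size $n$ that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$.

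Pass to the bipartite complement. Give the left vertices cost 1 and the right vertices cost 2, and require at least $n/2$ right vertices. In the first case, some admissible cover costs at most $3(1/2+\delta)n$. In the second, every cover contains at least $(1-\delta)n$ vertices of one side, so every admissible cover costs at least $2(1-\delta)n$. □

## 6 Final remarks

The threshold is the best factor that follows from α-approximability and the increasing property alone. The problem $\Pi_\alpha$ is built to attain it, and a particular problem with more structure may do better. Corollary 2 suggests asking which natural problems attain the threshold for other objectives.

Our running time is polynomial only for fixed $d$ and ε. Likewise, Theorem 4 gives a decision procedure rather than a closed form, and its formula has a number of variables exponential in $d$.

Finally, the proof uses the increasing property to force the guessed set $K$ into every solution. In packing problems an approximation algorithm need not allow this, and we leave the corresponding threshold open.
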